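# Existence of Maximum Likelihood Estimates with Categorial Predictors and Effect Modifiers: A Thinning Principle and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive penalties for categorial predictors and effect modifiers take their weights from the maximum likelihood estimate, which need not exist when factors have many levels. For independent binary responses and any design, we enclose the probability of non-existence, up to a factor two, between the probabilities that two randomly thinned versions of the design are rank deficient. It follows that in binary and multinomial logit models with any fixed design and $q$ parameters, the estimate exists with probability at least $1-2q\exp(-1/h)$, where $h$ is the largest nominal variance of a fitted log-odds. Over all designs, the constant in the exponent is best possible. For a fixed number of independent, roughly balanced modifiers with of the order of $k$ levels, and response probabilities bounded away from 0 and 1, we find the sharp threshold for existence, which is of order $k\log k$. With three or more balanced modifiers of one covariate each, complete separation ends earlier, in a jump, at a sample size proportional to $q$. Without signal the jump lies at exactly twice the XORSAT threshold, which is 1.836 observations per parameter for three modifiers. With signal we bound its location.

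**Keywords:** Categorial Predictors, Logistic Regression, Phase Transition, Separation, Varying-Coefficient Models

## 1 Introduction

A factor with many levels is easy to record and expensive to model. This holds in particular for varying-coefficient models (Hastie and Tibshirani, 1993) with categorial effect modifiers. Their linear predictor is

$$\eta=\sum_{l=1}^M x^{(l)T}\beta_l(u_l),\tag{1}$$

where $u_l\in\{1,\dots,k_l\}$ is a modifier and $x^{(l)}$ collects the covariates that it modifies, possibly including the constant.

Oelker, Gertheiss and Tutz (2012) select and fuse the coefficients in (1) by Lasso-type penalties. The version for which they state selection consistency uses, as in Zou (2006), reciprocals of maximum likelihood (ML-)estimates as weights. It is therefore defined only if the ML-estimate exists. They note that existence is doubtful when there are many parameters, and in their binary simulations the adaptive penalty is unreliable when the ML-estimate is poor. Their asymptotics keep the number of levels fixed. We ask how much data the ML-estimate needs when that number is large.

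For a given data set, existence is a geometric property (Silvapulle, 1981; Albert and Anderson, 1984; Sablica et al., 2026). Its probability is understood mainly for continuous designs. Cover (1965) treats rows in general position without signal. Candès and Sur (2020) find the phase transition for Gaussian covariates, and Chardon et al. (2024) give finite sample results under regularity conditions on the covariate distribution. Categorial designs are sparse and far from general position. For them, conditions have been derived along with consistency (Haberman, 1977) or for particular structures, such as the $\beta$-model (Rinaldo et al., 2013) and paired comparisons (Bong and Rinaldo, 2022). Vojnović and Wang (2026) locate the threshold for full rank in the $\beta$-model on random hypergraphs and study existence there. To our knowledge, neither a sharp bound valid for all designs nor the phase transitions of model (1) have been obtained.

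In Section 2 we reduce existence to linear algebra for arbitrary designs, and derive such a bound. Section 3 gives the two transitions of model (1). Factorial models are considered in Section 4. All proofs are in the Appendix.

## 2 Arbitrary Designs

Let $z_1,\dots,z_n\in\mathbb R^q$ be the rows of the design and $y_i\in\{-1,1\}$ the responses. The link may be logit, probit or complementary log-log. A vector $d$ is *separating* if $y_iz_i^Td\ge0$ for all $i$. We say that the ML-estimate *exists* if it is finite and unique. This is the case if and only if $d=0$ is the only separating vector (Silvapulle, 1981; Albert and Anderson, 1984). Equivalently, the convex cone $\mathcal K$ generated by the vectors $y_iz_i$ is all of $\mathbb R^q$.

The cone also describes partial existence. By Farkas' lemma, $v\in\mathcal K$ if and only if $v^Td\ge0$ for all separating $d$. We call $v^T\beta$ *finitely estimable* if both $v$ and $-v$ are in $\mathcal K$. This means that $v^T\beta$ stays bounded wherever the likelihood is bounded away from zero. Observation $i$ is *overlapped* if $-y_iz_i\in\mathcal K$. All other observations are fitted perfectly as the likelihood approaches its supremum.

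### 2.1 A Thinning Principle

The model need not be correct. We only assume independent responses, and write

$$\mu_i=\mathbb P(y_i=1),\qquad \rho_i=\min(\mu_i,1-\mu_i).$$

Keep row $i$ with probability $\rho_i$, independently of the other rows, and let $L^-$ be the linear span of the rows kept. Define $L^+$ in the same way with probabilities $1-\rho_i$.

**Proposition 1** *For any fixed design and independent binary responses,*

*(a) $\mathbb P(v\in L^-)\le\mathbb P(v\in\mathcal K)\le\mathbb P(v\in L^+)$ for every $v\in\mathbb R^q$;*

*(b) $\mathbb P(L^+\ne\mathbb R^q)\le\mathbb P(\text{the ML-estimate does not exist})\le2\,\mathbb P(L^-\ne\mathbb R^q)$.*

For random designs the proposition applies conditionally. If all $\mu_i=1/2$, part (a) is an identity: the one-sided information in the binary data equals the linear information in a random half of the design. Thus Cover's factor two between identification and existence does not depend on general position.

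This identity has combinatorial forerunners. It is closely related to the counting of orthants met by a convex set (Lawrence, 1983; Kozma and Moran, 2013). For graphs it is the comparison of random orientations with percolation by McDiarmid (1981), whose method of replacing one element at a time we follow. What we add is the comparison for arbitrary designs and probabilities, and its consequences for the likelihood.

### 2.2 Finite Sample Properties

Let the pairs $(z_i,y_i)$ be independent, with $z_i$ fixed or random, and compute $\rho_i$ conditionally on $z_i$. Define

$$\sigma=\inf_{L\ne\mathbb R^q}\frac{\sum_i\mathbb E\,[\rho_i\,I(z_i\notin L)]}{q-\dim L},\tag{2}$$

where $L$ runs through linear subspaces. For $L=\{0\}$ and non-zero rows, the ratio is the expected number of less likely outcomes per parameter. It is a version of the familiar number of events per variable. The infimum requires enough events for every set of directions in the parameter space.

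**Proposition 2**

*(a) For independent pairs $(z_i,y_i)$ with binary responses, the ML-estimate exists with probability at least $1-2qe^{-\sigma}$.*

*(b) Let the responses be independent with finitely many values. Suppose the fitted model gives $y_i=y$ a probability proportional to $\exp(\beta^TT_i(y))$, with fixed vectors $T_i(y)\in\mathbb R^q$. Let $F=\sum_i\mathrm{Cov}(T_i(y_i))$ be non-singular, and put*

$$h=\max_{i,y,y'}\,(T_i(y)-T_i(y'))^TF^{-1}(T_i(y)-T_i(y')).$$

*Then the ML-estimate exists with probability at least $1-2q\exp(-1/h)$.*

*(c) For every $\epsilon\in(0,1)$ there are correctly specified logistic models with $q\to\infty$ and $\sigma\ge1/h\ge(1-\epsilon)\log q$ in which the probability of existence tends to zero.*

Part (b) covers binary, multinomial and conditional logit models. If the model holds, $F$ is the Fisher information and $h$ is the largest nominal variance of a fitted log-odds. For the logistic model, $h=\max_iz_i^TF^{-1}z_i$. Hence, as $q\to\infty$, the condition

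$$h\le\frac1{(1+\epsilon)\log q}$$

guarantees existence with probability tending to one. No further assumption on balance, connectivity, eigenvalues or the size of the coefficients is needed. By (c), the constant cannot be improved over all designs, although particular designs need less. The row sampling inequalities of Cohen and Peng (2015) offer another route to conditions of logarithmic order, but without the sharp constant.

### 2.3 An illustrative example

If the rows are in general position, $L^-=\mathbb R^q$ as soon as $q$ rows are kept. By Proposition 1, the ML-estimate then exists with high probability once $\sum_i\rho_i$ exceeds $q$ by a large multiple of $\sqrt q$. For identically distributed data, bounds of this type also follow from Campi and Garatti (2008).

Setting b26 of Oelker et al. (2012) has one modifier with four equally likely levels and nine coefficients per level. On the fourth level $\eta=0.5x_1-3x_2$, with covariates uniform on $[-2,2]$, so that $\mathbb E\rho_i\approx0.115$. The expected number of rows kept on this level is about 6 for $n=200$ and about 17 for $n=600$. For $n=600$, Proposition 1 bounds the probability of separation on this level by about 0.02. For $n=200$ it gives no guarantee. The adaptive penalty was reported to be stable in the first case and unstable in the second.

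## 3 Large Sample Properties

We return to (1) and let the number of levels grow. Throughout this section the observations are independent and identically distributed, and the following is assumed.

- The number $M$ of modifiers is fixed, and the modifiers are independent. The level probabilities $\pi_{lr}=\mathbb P(u_l=r)$ lie between $1/(Ck)$ and $C/k$ for a constant $C$, and $k\to\infty$.
- A fixed number $p\ge0$ of continuous covariates has a joint density and is independent of the modifiers.
- Each $x^{(l)}$ is non-empty and consists of continuous covariates and possibly the constant 1. No continuous covariate belongs to two of these vectors.

If the constant occurs several times, shifts of the intercepts that sum to zero leave $\eta$ unchanged. They form a subspace $G$, and uniqueness is understood modulo $G$. The true probability $\mu=\mathbb P(y=1\mid x,u)$ may depend on $k$ and need not follow the model. "With high probability" means with probability tending to one.

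### 3.1 The Threshold for Existence

Let

$$\rho_{lr}=\min_{b\ne0}\,\mathbb P(y\,x^{(l)T}b<0\mid u_l=r)$$

be the error rate of the best linear classifier on level $r$ that uses only the covariates modified by $u_l$. Define $n^*$ by

$$\sum_{l=1}^M\sum_{r=1}^{k_l}\exp(-n^*\pi_{lr}\rho_{lr})=1.\tag{3}$$

**Proposition 3** *Suppose that $\rho_0\le\mu\le1-\rho_0$ for a constant $\rho_0>0$. Then $n^*$ is of order $k\log k$, and the probability that the ML-estimate exists tends to*

*(a) zero, if $(n-n^*)/k\to-\infty$;*

*(b) one, if $(n-n^*)/(k\log\log k)\to\infty$.*

This is a counterpart of the Candès–Sur boundary for model (1). It is also the sample size from which the adaptive weights are defined. If all modifiers have $k$ equally likely levels and $\rho_{lr}=\rho_l$ does not depend on $r$ or $k$, then $n^*\sim k\log k/\min_l\rho_l$. To first order, the number of covariates enters only through the error rates.

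### 3.2 Sample Sizes Proportional to the Number of Parameters

Below $n^*$ some coefficients are not finitely estimable, but most may be. We now ask when any of them is. For $M\ge3$ and $\tau>0$, let $\theta(\tau)$ be the largest solution in $[0,1]$ of

$$\theta=1-\exp(-M\tau\theta^{M-1}),\tag{4}$$

and put

$$\Phi_\tau(x)=\exp(-M\tau x^{M-1})-\tau\{1-Mx^{M-1}+(M-1)x^M\}.$$

Let $\tau_M$ be the supremum of all $\tau$ for which $\Phi_\tau$ attains its maximum over $[0,1]$ at zero. This is the satisfiability threshold of random $M$-XORSAT (see Ayre et al., 2020).

**Proposition 4** *Suppose that $M\ge3$, that each modifier has $k$ equally likely levels and modifies a single covariate, and that $n/(Mk)\to\alpha\in(0,\infty)$. Let $\rho\in(0,1/2]$ be a constant with $\mathbb E[\min(\mu,1-\mu)\mid u]\ge\rho$ for all combinations of levels. Let $N$ be the number of overlapped observations.*

*(a) There is an $\epsilon>0$ such that, with high probability, $N=0$ or $N\ge\epsilon n$.*

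*(b) If $\alpha<\tau_M/(1-\rho)$, then $N=0$ with high probability. If $\alpha>\tau_M/\rho$, then $N/n\ge2\rho\,\theta(\rho\alpha)^M-o_P(1)$.*

*(c) If $\mu\equiv1/2$, the two bounds on $\alpha$ coincide at $2\tau_M$. For $\alpha>2\tau_M$ one has $N/n\to\theta(\alpha/2)^M$ in probability. If, in addition, at most one covariate is constant, the fraction of finitely estimable coefficients tends to $\theta(\alpha/2)^2$.*

When $N=0$, the data are completely separated and no coefficient is finitely estimable. Table 1 shows how abruptly this ends. With three modifiers and no signal, the fraction of finitely estimable coefficients jumps from 0 to 78%.

| $M$ | threshold $2\tau_M$ | overlapped observations | finitely estimable coefficients |
|---|---|---|---|
| 3 | 1.836 | 0.689 | 0.780 |
| 4 | 1.954 | 0.894 | 0.946 |
| 5 | 1.985 | 0.960 | 0.984 |

Table 1: Threshold in observations per parameter, and limiting fractions just above it, in the setting of Proposition 4(c).

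## 4 Special Case: Categorial Effects

If every $x^{(l)}$ is the constant, (1) is the main effects model for $M$ crossed factors, which Section 3 includes. With $k$ equally likely levels per factor and constant $\mu$, equation (3) gives $n^*=k\log(Mk)/\min(\mu,1-\mu)$.

Proposition 2 also allows for interactions and for a growing number of factors. Consider any hierarchical factorial model with $q$ free parameters. Draw the cells uniformly at random, and suppose $\rho_0\le\mu\le1-\rho_0$. Let $\Sigma=\mathbb Ezz^T$. Permutations of levels preserve the model and act transitively on the cells. Hence $z^T\Sigma^{-1}z$ is the same in every cell, and equals its mean $q$. For a subspace $L$, let $P$ be the projection on the orthogonal complement of $\Sigma^{-1/2}L$. Then

$$q-\dim L=\mathbb E\|P\Sigma^{-1/2}z\|^2\le q\,\mathbb P(z\notin L).$$

So $\sigma\ge n\rho_0/q$, and the ML-estimate exists with probability at least

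$$1-2q\exp(-n\rho_0/q).$$

As $q\to\infty$, a sample of size $(1+\epsilon)\,q\log q/\rho_0$ therefore suffices for every such model. The saturated model with $\mu\equiv\rho_0$ needs a success in every cell. By the coupon collector's theorem it requires this sample size to first order.

## 5 Summary and Discussion

We related the existence of ML-estimates to the rank of randomly thinned designs. The comparison holds for all designs and response probabilities. It gives a bound with a sharp constant in terms of the Fisher information alone.

For crossed effect modifiers it reveals two transitions. At a sample size proportional to the number of parameters, complete separation ends in a jump. The last coefficient becomes finite only at the threshold $n^*$ of order $k\log k$. Below $n^*$, adaptive penalties need weights from a regularized initial estimate.

Two limitations should be noted. First, we locate the jump exactly only without signal. With signal, Proposition 4 confines it to an interval that shrinks to $2\tau_M$ as the signal vanishes, and we have not shown that its location converges. Second, the results concern existence and not accuracy. An estimate that barely exists may still give poor weights.

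## Appendix

### Proof of Proposition 1

**(a)** Let $K$ be a convex cone and $z$ a vector. The set $\{t:v-tz\in K\}$ is an interval. If it meets both $[0,\infty)$ and $(-\infty,0]$, it contains zero. Hence

$$I(v\in K+\mathbb R_+z)+I(v\in K-\mathbb R_+z)=A+B,$$

where $A=I(v\in K+\mathbb Rz)$ and $B=I(v\in K)$. Each indicator on the left lies between $B$ and $A$.

Let $y$ be a random sign whose more likely value $y^*$ has probability $1-\rho$. Then

$$\mathbb P(v\in K+\mathbb R_+yz)=\rho(A+B)+(1-2\rho)\,I(v\in K+\mathbb R_+y^*z).$$

This lies between $\rho A+(1-\rho)B$ and $(1-\rho)A+\rho B$. The lower bound is the probability obtained if the ray $\mathbb R_+yz$ is replaced by the line $\mathbb Rz$ with probability $\rho$, and by $\{0\}$ otherwise. The upper bound corresponds to the same replacement with probability $1-\rho$.

Replace the $n$ rays one at a time, each time conditioning on the sum $K$ of all other rays and lines. This gives both inequalities.

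**(b)** Let $v$ be standard normal and independent of everything else. A proper subspace misses $v$ almost surely. A proper convex cone lies in a half-space, so it misses $v$ with probability at least $1/2$. Therefore

$$\tfrac12\mathbb P(\mathcal K\ne\mathbb R^q)\le\mathbb P(v\notin\mathcal K)\le\mathbb P(\mathcal K\ne\mathbb R^q).$$

By (a), the middle term lies between $\mathbb P(L^+\ne\mathbb R^q)$ and $\mathbb P(L^-\ne\mathbb R^q)$. ∎

### Proof of Proposition 2

**(a)** By Proposition 1 and Markov's inequality, it suffices to show $\mathbb E(q-\dim L^-)\le qe^{-\sigma}$. The argument is in the spirit of Karger (1998).

Let $m_i(B)=\mathbb E[\rho_iI(z_i\in B)]$. Given the span $L$ of all other contributions, observation $i$ raises the expected dimension by $m_i(\mathbb R^q\setminus L)$. A Poisson process of rows with intensity $m_i$ raises it by at most that amount. Replacing the observations by such processes, one at a time, can thus only increase the expected codimension.

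Let the Poisson rows arrive uniformly during the time interval $[0,1]$. When their span has codimension $c$, it grows at rate at least $\sigma c$, by (2). So the expected codimension at time one is at most $qe^{-\sigma}$.

**(b)** The concave log-likelihood has a unique finite maximizer unless some $d\ne0$ satisfies $d^TT_i(y_i)\ge d^TT_i(y)$ for all $i$ and $y$. Let $y_i'$ be independent copies of the responses, and put $D_i=T_i(y_i)-T_i(y_i')$. If the estimate does not exist, then $d^TD_i\ge0$ for all $i$, so the $D_i$ generate a proper cone.

The $D_i$ are independent and symmetric. Hence they have the same joint law as $\varepsilon_iD_i$, with independent fair signs $\varepsilon_i$. We apply (a) to the pairs $(D_i,\varepsilon_i)$, for which $\rho_i=1/2$.

Note that $F=\frac12\sum_i\mathbb ED_iD_i^T$. If $P$ is the projection on the orthogonal complement of $F^{-1/2}L$, then

$$q-\dim L=\tfrac12\sum_i\mathbb E\|PF^{-1/2}D_i\|^2\le\frac h2\sum_i\mathbb P(D_i\notin L).$$

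Thus $\sigma\ge1/h$ for these pairs.

**(c)** Take one factor with $q$ levels, $m$ observations per level and constant $\mu<1/2$. Then $\sigma=m\mu$ and $1/h=m\mu(1-\mu)$. Choose $\mu$ so small that

$$\kappa=-\frac{(1-\epsilon)\log(1-\mu)}{\mu(1-\mu)}<1,$$

and let $m=\lceil(1-\epsilon)\log q/(\mu(1-\mu))\rceil$. Existence requires a success on every level. This has probability $\{1-(1-\mu)^m\}^q\le\exp\{-(1-\mu)q^{1-\kappa}\}\to0$. ∎

### Proof of Proposition 3

Constants $c,c',C'>0$ do not depend on $k$. For $b\ne0$ we have $x^{(l)T}b\ne0$ almost surely. So the minimum defining $\rho_{lr}$ is attained, and $\rho_0\le\rho_{lr}\le1/2$. The sum (3) has of the order of $k$ terms, each with $\pi_{lr}\rho_{lr}$ of order $1/k$. Hence $n^*$ is of order $k\log k$.

**(a)** Let $A_{lr}$ be the event that the best classifier makes no error on level $(l,r)$. On this event its coefficient vector, extended by zeros, is separating and not in $G$. Since $n/k^2\to0$,

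$$\sum_{l,r}\mathbb P(A_{lr})=\sum_{l,r}(1-\pi_{lr}\rho_{lr})^n\ge(1-o(1))\,e^{c(n^*-n)/k}\to\infty.$$

An observation lies on two given levels with probability at most $C^2/k^2$. So for two distinct events of this kind,

$$\mathbb P(A\cap A')\le\mathbb P(A)\,\mathbb P(A')\,(1+C'/k^2)^n.$$

By Chebyshev's inequality, one of the events occurs with high probability.

**(b)** Existence is preserved when observations are added, so we may assume $n\le2n^*$. For a vector $d$, let $|d|$ be the smallest number of levels on which a vector in $d+G$ is non-zero. Let $z$ be a new, independent row.

*(i) We have $\mathbb P(z^Td\ne0)\ge c|d|/k$.*

For each $l$, consider the levels on which $d$ has no non-zero slope. Let $a_l$ be a most frequent intercept of $d$ among them. Put $a_l=0$ if there is no such level or if $x^{(l)}$ has no constant. Let $U_l$ count the levels on which $d$ is not the pure intercept $a_l$.

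Almost surely, $z^Td=0$ requires that all slopes on the levels drawn vanish and that the intercepts sum to zero. Given the other modifiers, this allows only one value of $d$ on level $u_l$. Hence $\mathbb P(z^Td\ne0)\ge U_l/(Ck)$ for each $l$.

If $\sum_la_l=0$, then $|d|\le\sum_lU_l$ and the claim follows. Otherwise we also have $\mathbb P(z^Td\ne0)\ge1-C\sum_lU_l/k$. The two bounds together keep this probability away from zero, which suffices because $|d|=O(k)$.

*(ii) For some $\epsilon>0$, with high probability all separating $d$ satisfy $|d|\le k^{1-\epsilon}$.*

Let $L_t$ be the span of $t$ independent rows, and $e_t=\dim L_t^\perp-\dim G$. Some $d\in L_t^\perp$ takes distinct non-zero values in $e_t$ coordinates. Adding an element of $G$ cancels at most $M$ of them, so $|d|\ge(e_t-M)/(p+1)$. By (i),

$$\mathbb E(e_t-e_{t+1})=\mathbb P(z\notin L_t)\ge c'\,\mathbb E(e_t-M)/k.$$

Hence $\mathbb Ee_t\le M+C'ke^{-c't/k}$. As $\mathbb P(z\notin L_t)$ is non-increasing in $t$, it is at most $\mathbb Ee_{t-k}/k$. For $t=\lfloor\rho_0n/2\rfloor$ this is $O(k^{-2\epsilon})$, for some $\epsilon\in(0,1/4)$.

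Let $W$ be the probability, given the data, that $z^Td\ne0$ for some separating $d$. This event means that $z\notin\mathcal K$ or $-z\notin\mathcal K$. Proposition 1(a) gives $\mathbb EW\le2\,\mathbb P(z\notin L^-)$.

The space $L^-$ contains the span of a Binomial$(n,\rho_0)$ number of independent rows. That number is at least $t$ except with exponentially small probability. So $\mathbb EW=O(k^{-2\epsilon})$. By (i), all separating $d$ have $|d|\le kW/c$, and Markov's inequality proves the claim.

*(iii) Small sets of levels share few observations.*

Let $J=\lceil2/\epsilon\rceil$. An observation lies on two or more of $m$ given levels with probability at most $C'(m/k)^2$. The probability that some set of $m\le k^{1-\epsilon}$ levels has $Jm$ or more such observations is at most

$$\sum_{1\le m\le k^{1-\epsilon}}\Big[MCk\,\Big(\frac{eC'nm}{Jk^2}\Big)^{J}\Big]^m\to0.$$

*(iv) Conclusion.*

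Suppose that the events in (ii) and (iii) hold and that some $d\notin G$ is separating. Choose its representative with the smallest support. By (iii), some level $(l,r)$ in the support shares at most $MJ$ observations with the rest of the support. After these are removed, a vector $b\ne0$ satisfies $y_ix_i^{(l)T}b\ge0$ for all remaining observations on that level.

We bound the probability of this event for a given level. If fewer than $\dim x^{(l)}$ observations remain, the level has at most $MJ+p$ observations. This has probability $O((\log k)^{MJ+p}e^{-n\pi_{lr}})$.

Otherwise the remaining covariate vectors have full rank almost surely. The cone of admissible $b$ is then pointed and has an extreme ray. Up to sign, this ray is determined by $\dim x^{(l)}-1\le p$ observations. Sum over the choices of these and of the removed observations, all of which lie on the level. Given them, $b$ is fixed. Each other observation lies on the level and is misclassified with probability at least $\pi_{lr}\rho_{lr}$. Since $n\pi_{lr}=O(\log k)$, we obtain the bound $O((\log k)^{MJ+p}e^{-n\pi_{lr}\rho_{lr}})$.

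By (3), the sum over all levels is $O((\log k)^{MJ+p}e^{-c(n-n^*)/k})$, which tends to zero. ∎

### Proof of Proposition 4

Write $q=Mk$. The set $O$ of overlapped observations is the largest support of a vector $w\ge0$ with $\sum_iw_iy_iz_i=0$. Hence every level occupied by $O$ contains two observations of $O$ whose entries of $y_iz_i$ on that level have opposite signs.

**(a)** If $|O|=m>0$, each modifier takes at most $m/2$ values on $O$. For $m\le k$, the expected number of sets with this property is at most

$$\binom nm\Big[\binom k{\lfloor m/2\rfloor}\Big(\frac m{2k}\Big)^m\Big]^M\le\big[C'(m/k)^{M/2-1}\big]^m.$$

As $M\ge3$, the sum over $2\le m\le\epsilon n$ tends to zero for small $\epsilon$.

**(b) and (c)**

*(i) The rank of $t$ rows, for $t/q\to\tau$.*

We use two known results.

1. Suppose a bipartite graph converges locally to the Galton–Watson tree in which the $q$ vertices on one side have Poisson$(M\tau)$ degrees and those on the other side have degree $M$. Then its matching number, divided by $q$, tends to $R(\tau)=1-\max_{[0,1]}\Phi_\tau$ (Bordenave et al., 2013).
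2. A $t\times q$ matrix with independent rows, each having $M$ ones in uniformly chosen columns, has rank $(R(\tau)+o_P(1))q$ over the field with two elements (Ayre et al., 2020).

The graph that joins our observations to their levels has the local limit in 1. The rank of the design is at most its matching number. Almost surely, the rank is at least that of the pattern matrix in which all covariates are set to 1, since a non-zero minor of that matrix is a non-zero polynomial in the covariates.

The pattern matrix has the same limiting real rank as the matrix in 2, by the argument of Lück (1994). Delete the columns with more than $\Delta$ non-zero entries, which changes either rank by an arbitrarily small fraction of $q$ if $\Delta$ is large. The adjacency matrices of the two bipartite graphs then have bounded norm. They have the same limiting spectral distribution, because its moments are local. For each of them, the product of the non-zero eigenvalues is a non-zero integer. So only $O(q/\log(1/\delta))$ non-zero eigenvalues lie in $(-\delta,\delta)$, and the limiting multiplicities of zero agree.

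The real rank is at least the rank modulo two. Hence the design has rank $(R(\tau)+o_P(1))q$.

*(ii) The probability that a new row lies in the span.*

We have

$$\Phi_\tau'(x)=M(M-1)\tau x^{M-2}\{1-x-\exp(-M\tau x^{M-1})\}.$$

The function $-\log(1-x)/x^{M-1}$ is strictly convex in $\log x$ and tends to infinity at both ends of $(0,1)$. So (4) has at most two positive solutions, and the maximum of $\Phi_\tau$ is at $0$ or at $\theta(\tau)$.

Using (4), the total derivative of $\Phi_\tau(\theta(\tau))$ with respect to $\tau$ is $\theta(\tau)^M-1$, while $\Phi_\tau(0)=1-\tau$. Their difference is increasing wherever $\theta(\tau)>0$. It is negative when a positive solution first appears, and $\Phi_\tau(1)>\Phi_\tau(0)$ for $\tau>1$. Consequently $1-R'(\tau)=\psi(\tau)$ for $\tau\ne\tau_M$, where

$$\psi(\tau)=\theta(\tau)^M\,I(\tau>\tau_M).$$

The expected rank is concave in $t$, with increments $\mathbb P(z\notin L_t)$. Convergence of concave functions implies convergence of their slopes at points of differentiability. Thus

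$$\mathbb P(z\in L_t)\to\psi(\tau)\qquad\text{for }\tau\ne\tau_M.\tag{5}$$

Almost surely, the rank of every subset of rows depends only on their levels. So (5) remains true if the continuous covariates have any conditional density given the levels.

*(iii) The first part of (b).*

Observation $i$ is overlapped if and only if $-y_iz_i$ lies in the cone generated by the other observations. Apply Proposition 1(a) to these, conditionally on the design and on $y_i$.

Given its levels, a row enters $L^+$ with probability at most $1-\rho$. By keeping additional rows we may make this probability exactly $1-\rho$. Then (5) gives $\mathbb EN/n\to0$ if $(1-\rho)\alpha<\tau_M$. By (a), $N=0$ with high probability.

*(iv) The limit of $N/n$ without signal.*

Let $\mu\equiv1/2$ and $\tau=\alpha/2>\tau_M$. Proposition 1(a) is now an identity, so $\mathbb EN/n\to\theta(\tau)^M$ by (5).

For an upper bound we use the recursion of the pure literal rule (Broder et al., 1993). Call every level 0-blocked for each of its observations. Call a level $(j+1)$-blocked for observation $i$ if it contains an observation $i'$ of opposite sign on that level whose other $M-1$ levels are $j$-blocked for $i'$. Let $B_j$ be the set of observations all of whose levels are $j$-blocked for them. By induction, $O\subset B_j$ for every $j$.

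The bounded neighborhoods of two given observations are disjoint trees with high probability. On a level, the number of further observations with a prescribed sign is asymptotically Poisson$(M\tau)$, and their other levels are uniform. So a level is $j$-blocked with limiting probability $\theta_j$, whichever sign is required, where

$$\theta_0=1,\qquad\theta_{j+1}=1-\exp(-M\tau\theta_j^{M-1}).$$

The first two moments give $|B_j|/n\to\theta_j^M$ in probability. Since $\theta_j\downarrow\theta(\tau)$, we have $N/n\le\theta(\tau)^M+o_P(1)$. Together with the limit of the mean, this proves $N/n\to\theta(\tau)^M$.

This step used only fair signs, uniform levels and the existence of conditional densities.

*(v) The second part of (b).*

Generate $y_i$ by a fair coin with probability $2\rho_i$, and set it to its more likely value otherwise. Given its levels, an observation uses the coin with probability at least $2\rho$. Discard some of these observations at random, so that the probability is exactly $2\rho$.

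The resulting subsample has $(2\rho+o_P(1))n$ observations with uniform levels and fair signs. Observations overlapped within it are overlapped in the full sample. Step (iv), with $\tau=\rho\alpha$, gives the claim.

*(vi) The fraction of finitely estimable coefficients.*

A coefficient is finitely estimable if and only if its unit vector lies in $\mathcal K\cap(-\mathcal K)$, which is the span of the overlapped rows. This requires that its level be occupied by $O$.

Conversely, suppose at most one covariate is constant. After multiplying the rows by independent continuous positive factors, all non-zero entries have a joint density. So the rank of any set of rows equals its matching number. Each overlapped row belongs to a minimal dependent set $S\subset O$. By Hall's theorem, $S$ occupies exactly $|S|-1$ levels. As it has rank $|S|-1$, it spans all their unit vectors. The finitely estimable coefficients are therefore exactly those of the levels occupied by $O$.

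In the setting of (iv), call a level $j$-active if it contains two observations of opposite sign whose other levels are $j$-blocked for them. The numbers of such observations of either sign are asymptotically independent. So the fraction of $j$-active levels tends to $\theta_{j+1}^2$ in probability.

Every level occupied by $O$ is $j$-active, and every $j$-active level contains an observation of $B_j$. The two sets of levels thus differ by at most $M|B_j\setminus O|$ elements. By (iv), this is $M(\theta_j^M-\theta(\tau)^M+o_P(1))n$. Letting $j\to\infty$ completes the proof. ∎

## References

Albert, A. and J. A. Anderson (1984). On the existence of maximum likelihood estimates in logistic regression models. *Biometrika 71*, 1–10.

Ayre, P., A. Coja-Oghlan, P. Gao, and N. Müller (2020). The satisfiability threshold for random linear equations. *Combinatorica 40*, 179–235.

Bong, H. and A. Rinaldo (2022). Generalized results for the existence and consistency of the MLE in the Bradley–Terry–Luce model. In *Proceedings of the 39th International Conference on Machine Learning*.

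Bordenave, C., M. Lelarge, and J. Salez (2013). Matchings on infinite graphs. *Probability Theory and Related Fields 157*, 183–208.

Broder, A. Z., A. M. Frieze, and E. Upfal (1993). On the satisfiability and maximum satisfiability of random 3-CNF formulas. In *Proceedings of the 4th ACM-SIAM Symposium on Discrete Algorithms*.

Campi, M. C. and S. Garatti (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization 19*, 1211–1230.

Candès, E. J. and P. Sur (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *The Annals of Statistics 48*, 27–42.

Chardon, H., M. Lerasle, and J. Mourtada (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Cohen, M. B. and R. Peng (2015). $\ell_p$ row sampling by Lewis weights. In *Proceedings of the 47th ACM Symposium on Theory of Computing*.

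Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers 14*, 326–334.

Haberman, S. J. (1977). Maximum likelihood estimates in exponential response models. *The Annals of Statistics 5*, 815–841.

Hastie, T. and R. Tibshirani (1993). Varying-coefficient models. *Journal of the Royal Statistical Society, Series B 55*, 757–796.

Karger, D. R. (1998). Random sampling and greedy sparsification for matroid optimization problems. *Mathematical Programming 82*, 41–81.

Kozma, L. and S. Moran (2013). Shattering, graph orientations, and connectivity. *Electronic Journal of Combinatorics 20*(3), P44.

Lawrence, J. (1983). Lopsided sets and orthant-intersection by convex sets. *Pacific Journal of Mathematics 104*, 155–173.

Lück, W. (1994). Approximating $L^2$-invariants by their finite-dimensional analogues. *Geometric and Functional Analysis 4*, 455–481.

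McDiarmid, C. (1981). General percolation and random graphs. *Advances in Applied Probability 13*, 40–60.

Oelker, M.-R., J. Gertheiss, and G. Tutz (2012). Regularization and model selection with categorial predictors and effect modifiers in generalized linear models. Technical Report 122, Department of Statistics, University of Munich.

Rinaldo, A., S. Petrović, and S. E. Fienberg (2013). Maximum likelihood estimation in the $\beta$-model. *The Annals of Statistics 41*, 1085–1110.

Sablica, L., K. Hornik, and T. Rusch (2026). The geometry of existence and uniqueness of maximum likelihood estimation in categorical response models. arXiv:2610.08100.

Silvapulle, M. J. (1981). On the existence of maximum likelihood estimators for the binomial response models. *Journal of the Royal Statistical Society, Series B 43*, 310–313.

Vojnović, M. and Y. Wang (2026). On maximum likelihood estimation in the $\beta$-model for random hypergraphs. arXiv:2610.34443.

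Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association 101*, 1418–1429.
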